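# Mergeable Similarity Bitmaps for Windowed Outlier Detection: The Cost of the Merge Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outlier detection in sensor networks compares windows of measurements through short bitmaps. With random hyperplane hashing, the bitmaps of the pieces of a window cannot be combined into the bitmap of the window. We ask whether other encodings can be combined, and how many bits each binary operator then requires.

We study the test that separates unit-norm windows at distance at most $\phi\le1/4$ from those at distance at least $(1+\epsilon)\phi$, for $\epsilon\le1/200$, with shared randomness and constant error probability. Without merging, $\Theta(\epsilon^{-2})$ bits are needed. We show that fixed commutative, associative operators on constant-size registers fall into two classes. Up to a factor $\log\frac1{\epsilon\phi}$, those without a nontrivial subgroup, such as OR, need $\epsilon^{-2}\phi^{-2}$ bits, and the others, such as XOR, need $\epsilon^{-2}\phi^{-1}$ bits. For $\phi\le\epsilon^3$, the optimum over all commutative, associative operators is $\Theta(\epsilon^{-2}\log(1/\phi))$, and modular addition attains it. The upper bounds are independent of the window size. The lower bounds allow arbitrary nonlinear encodings, and assume two attributes and a sufficiently large multiple of $(\epsilon\phi)^{-2}$ columns.

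**Keywords:** Sensor Network, Outlier, Mergeable Sketch, Cosine Similarity, Lower Bound

## 1. Introduction

A sensor node (mote) is suspicious when too few other motes have recently produced similar measurements. Radio traffic is expensive, so similarity is judged from compressed windows. A window, however, often reaches the network in pieces. It may be sent batch by batch as it slides, or a moving mote may leave its batches at different aggregation points. It is then desirable to fold the bitmaps of the pieces into one bitmap of the same length.

**Prior Work.** Giatrakos, Deligiannakis, Garofalakis and Kotidis [1] base their outlier detection framework on Random Hyperplane Projection (RHP) [2]. In their Section 4.2 they observe that a binary operator, such as bitwise OR or AND, cannot recover the RHP bitmap of a window from those of its columns. Their sliding window algorithm therefore keeps one bitmap per column. In their Section 7 they note that it is hard to apply to moving motes.

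This observation concerns one encoding. If the encoding may be redesigned, which operators work, and at what price? Rounded linear sketches [3] merge by addition and take $O(\epsilon^{-2}\log\frac{\omega}{\epsilon\phi})$ bits for $\omega$ columns. The only lower bound we know for the test is $\Omega(\epsilon^{-2})$ [4], which holds without merging as well.

**Our Contributions.** Table 1 summarizes the answer.

| Merge rule | Lower bound | Upper bound |
|---|---|---|
| None (known) | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Register-wise, no nontrivial subgroup (OR, AND, max) | $\epsilon^{-2}\phi^{-2}$ | $\epsilon^{-2}\phi^{-2}\log\frac1{\epsilon\phi}$ |
| Register-wise, with a nontrivial subgroup (XOR) | $\epsilon^{-2}\phi^{-1}$ | $\epsilon^{-2}\phi^{-1}\log\frac1{\epsilon\phi}$ |
| Best commutative, associative operator | $\epsilon^{-2}\log(2+\epsilon^2/\phi)$ | $\epsilon^{-2}\log\frac1{\epsilon\phi}$ |
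| Best column-by-column update rule | $\epsilon^{-2}+\log(1/\phi)$ | $\epsilon^{-2}\log\frac1{\epsilon\phi}$ |

*Table 1: Bits for unit-norm windows, up to constants, for $\phi\le1/4$ and $\epsilon\le1/200$. Lower bounds assume at least two attributes and $\omega\ge C(\epsilon\phi)^{-2}$.*

- We construct mergeable bitmaps whose length does not depend on the window size (Theorems 1 and 3). A variant handles windows of unequal norms (Theorem 2).
- We classify all fixed register-wise operators, up to one logarithmic factor (Theorems 3 and 4).
- We prove that merging has an unavoidable cost (Theorems 5 and 6). For $\phi\le\epsilon^3$, it multiplies the length by $\Theta(\log(1/\phi))$ for the best commutative, associative operator.

**Roadmap.** Section 2 defines the model and Section 3 introduces a sampling primitive. Section 4 builds the bitmaps and Section 5 proves the lower bounds. Sections 6 to 8 cover related work, applicability and conclusions.

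## 2. Preliminaries

### 2.1. Network and Data Organization

As in [1], each mote holds a window $U=[c_1,\dots,c_\omega]\in\mathbb R^{\xi\times\omega}$, with one row per attribute and one column per time stamp. It reports to a clusterhead. All parties share a random seed, whose length is not charged.

### 2.2. Outlier Definition

The inner product similarity is $R_{IN}(U,V)=\mathrm{Tr}(U^TV)/(\|U\|_F\|V\|_F)$. We use the equivalent distance
$$\mathrm{dist}(U,V)=\sqrt{2-2R_{IN}(U,V)},$$
which equals $\|U-V\|_F$ for unit-norm windows. A mote is an outlier if fewer than $minSup$ others lie within distance $\phi$ of it.

A **$(\phi,\epsilon)$-test** receives the seed and two bitmaps. It must answer "similar" if $\mathrm{dist}\le\phi$ and "dissimilar" if $\mathrm{dist}\ge(1+\epsilon)\phi$, with probability at least $0.9$ for each fixed pair. Throughout, $0<\phi\le1/4$ and $0<\epsilon\le1/200$. Windows have unit norm except in Theorem 2.

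Two RHP bits differ with probability $\theta/\pi$, where $\theta$ is the angle between the windows. Thresholding the Hamming distance therefore takes $\Theta(\epsilon^{-2}\phi^{-1})$ bits. Sending parities of groups of about $1/\phi$ RHP bits, of odd size, reduces this to $O(\epsilon^{-2})$, as in [5]. Neither encoding can be merged.

### 2.3. Merge Operators

A **$d$-bit operator** is a commutative, associative operation $\oplus$, with an identity $0$, on a set of at most $2^d$ bitmaps. The seed selects arbitrary column encoders $f_t$, and the bitmap of a window is
$$M(U)=f_1(c_1)\oplus\cdots\oplus f_\omega(c_\omega).$$
Disjoint sets of columns can thus be merged in any order.

An operator is **register-wise** if it applies one fixed operator $\mathcal R$, on $q\ge2$ values, separately to each register of the bitmap. A **nontrivial subgroup** of $\mathcal R$ is a subset with at least two elements that forms a group under $\oplus$. Its identity need not be $0$.

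Write $nv$ for the sum of $n$ copies of $v\in\mathcal R$. The sequence $0,v,2v,\dots$ enters a cycle within $q$ steps, and that cycle is a group. Hence
$$qv\oplus q!\,v=qv,\qquad\text{and}\qquad qv\oplus v=qv\ \text{ if there is no nontrivial subgroup.}\tag{1}$$

More generally, a **$d$-bit update rule** computes states $s_t=F_t(s_{t-1},c_t)$ in a set of size at most $2^d$ and outputs the last state. The maps $F_t$ may depend on the seed.

The letters $C,c$ denote positive constants that may change between occurrences. They are absolute, except that they may depend on $\mathcal R$ in register-wise statements.

## 3. Basic Sampling Framework

Following coordinated threshold sampling [6, 7], we retain entries with probability proportional to their squares. We attach two features to each entry so that the squared distance can be estimated from feature differences alone.

Fix an integer $P\ge1$ and a smooth nondecreasing function $\alpha_0$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\alpha$ be $\alpha_0(\cdot/P)$ convolved with $P$ copies of the uniform density on $[0,1]$. Then $\alpha$ rises from $0$ to $1$ within $[0,2P]$, and
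$$|\alpha'|,|\alpha''|\le C/P,\qquad|\alpha^{(i)}|\le2^i\quad(0\le i\le P).$$
Define
$$\psi(u)=u\,\alpha(\ln|u|),\qquad\tilde\psi(u)=u\,\alpha'(\ln|u|).$$
Both vanish for $|u|\le1$. Their Lipschitz constants are at most $C$ and $C/P$, respectively. Moreover, $\tilde\psi$ vanishes for $|u|\ge e^{2P}$, so $|\tilde\psi|\le Ce^{2P}/P$.

For a large constant $K$, set
$$r=Ke^{2P}/\epsilon,\qquad\kappa=r/\phi.$$
Replace each window entry $z$ by $\lceil\kappa^2\rceil$ copies of $\kappa z/\sqrt{\lceil\kappa^2\rceil}$. This acts on each column separately. Two unit-norm windows become vectors $x,y$ of norm $\kappa$ with entries in $[-1,1]$. For $D=\|x-y\|$, we must separate $D\le r$ from $D\ge(1+\epsilon)r$. Comparing an estimate of $D^2$ with $(1+\epsilon)r^2$ does so if the error is at most
$$\tfrac{\epsilon}{5}\max(D,r)^2.\tag{2}$$

The seed provides independent uniform $\tau_j\in(0,1)$. Put
$$u_j=x_j/\sqrt{\tau_j},\quad v_j=y_j/\sqrt{\tau_j},\quad w_j=\max(|u_j|,|v_j|),\quad\delta_j=|x_j-y_j|,$$
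$$\Delta_j=\psi(u_j)-\psi(v_j),\qquad\tilde\Delta_j=\tilde\psi(u_j)-\tilde\psi(v_j).$$

**Lemma 1.** *For each coordinate (index omitted) and each $T\ge1$:*

*(a) $E[\Delta\tilde\Delta]=\delta^2$.*

*(b) $E[(u-v)^2;\tilde\Delta\ne0]\le8P\delta^2$ and $E[(u-v)^2;1<w\le T]\le2\delta^2\ln T$.*

*(c) $E[|u-v|;w>1]=2\delta\max(|x|,|y|)$ and $\Pr[|u|>T]=x^2/T^2$.*

PROOF. Substitute $\tau=e^{-2s}$. For $x,y\neq0$,
$$E[\psi(u)\tilde\psi(v)+\tilde\psi(u)\psi(v)]=2xy\int_0^\infty\frac{d}{ds}\Big[\alpha(s+\ln|x|)\,\alpha(s+\ln|y|)\Big]ds=2xy.$$
The left side also equals $2xy$ when $xy=0$. Taking $y=x$ gives $E[\psi(u)\tilde\psi(u)]=x^2$, and (a) follows by expansion.

A set of values of $s$ of length $L$ contributes $2\delta^2L$ to the expectation of $(u-v)^2$. The two events in (b) have lengths at most $4P$ and $\ln T$. Part (c) follows by direct integration over $\tau$. □

By (c) and Markov's inequality, with probability at least $0.97$,
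$$\max_jw_j\le100\kappa,\qquad\sum_{|u_j|>1}|u_j|\le200\kappa^2,\qquad\sum_{|v_j|>1}|v_j|\le200\kappa^2.\tag{3}$$
On this event each window has at most $200\kappa^2$ coordinates with nonzero features.

## 4. Our Mergeable Bitmaps and Quality Guarantees

### 4.1. Modular Addition (ADD) Operational Mode

#### 4.1.1. ADD Processing at the Sensor Level

Take $P\ge\ln\frac1{\epsilon\phi}$, $m=\lceil K/\epsilon^2\rceil$, and shared independent random signs $\sigma_{ij}$. The bitmap holds the counters
$$A_i=\sum_j\sigma_{ij}\psi(u_j),\qquad\tilde A_i=\sum_j\sigma_{ij}\tilde\psi(u_j),\qquad1\le i\le m.$$
Each summand is rounded to the nearest multiple of $\kappa^{-7}$. The resulting integers are added modulo $\lceil\kappa^{11}\rceil$. A column contributes the summands of its own coordinates.

#### 4.1.2. ADD Intra- & Intercluster Processing

Bitmaps of pieces are added. With primes marking the second mote, a clusterhead estimates $D^2$ by
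$$\hat S=\frac1m\sum_i(A_i-A_i')(\tilde A_i-\tilde A_i').$$

#### 4.1.3. ADD Analysis

**Theorem 1.** *For unit-norm windows and all $\xi,\omega$, ADD performs the $(\phi,\epsilon)$-test with $O(\epsilon^{-2}\log\frac1{\epsilon\phi})$ bits.*

PROOF. First ignore rounding. By Lemma 1(a,b), $S=\sum_j\Delta_j\tilde\Delta_j$ has mean $D^2$ and variance at most $Ce^{4P}D^2$. Given the $\tau_j$, the estimate $\hat S$ has mean $S$ and variance at most $2\|\Delta\|^2\|\tilde\Delta\|^2/m$.

By Lemma 1(b) and Markov's inequality, with probability at least $0.95$ we have (3) together with
$$\|\Delta\|^2\le CD^2\ln(100\kappa),\qquad\|\tilde\Delta\|^2\le CD^2/P.$$
Since $\kappa\le Ke^{3P}$, the product of these bounds is at most $CD^4\ln K$. Two applications of Chebyshev's inequality now give, with total probability at least $0.93$,
$$|\hat S-D^2|\le\frac{C\epsilon rD}{K}+C\epsilon D^2\sqrt{\frac{\ln K}{K}}\le\frac{\epsilon}{10}\max(D,r)^2$$
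for $K$ large.

Under (3), every counter has magnitude at most $C\kappa^2$, so its residue determines its rounded value. Rounding changes it by at most $\kappa^{-3}$. Such errors change $\hat S$ by at most $C/\kappa\le\epsilon r^2/10$, which establishes (2). The length is $O(m\log\kappa)=O(\epsilon^{-2}P)$. Take $P=\lceil\ln\frac1{\epsilon\phi}\rceil$. □

A mote may not know the norm of the window when it encodes a column. As in [1], the clusterhead can obtain that norm by adding squared column norms. The bitmap can then be normalized after merging.

**Theorem 2.** *Suppose that the window norms lie in $[1/\Lambda,1]$, for a known $\Lambda\ge1$, and are given to the clusterhead. Then bitmaps merged by modular addition perform the $(\phi,\epsilon)$-test with $O(\epsilon^{-2}\log^2\frac{\Lambda}{\epsilon\phi})$ bits.*

PROOF. Take $P=\lceil K'\ln\frac\Lambda{\epsilon\phi}\rceil$ for a large constant $K'$. With the same rounding and modulus, store
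$$\sum_j\sigma_{ij}u_j\,\alpha^{(h)}(\ln|u_j|)\qquad(1\le i\le m,\ 0\le h<P).$$
Let $\lambda=1/\|U\|_F$, so that $0\le\ln\lambda\le P/K'$. Expand $\alpha$ and $\alpha'$ at $\ln|u|$ to degree $P-2$, with increment $\ln\lambda$. For $K'$ large, both remainders are at most
$$2(2\ln\lambda)^{P-1}/(P-1)!\le2(4e/K')^{P-1}\le\kappa^{-6}.$$
They vanish when $|\lambda u|\le1$.

Assume (3) for the normalized windows. Their ADD counters are then, up to $200\kappa^{-4}$, linear combinations of the stored counters. The coefficients sum to at most $\lambda^2\le\kappa$, so the total error including rounding is at most $\kappa^{-3}$. The stored counters have magnitude at most $200\cdot2^P\kappa^2\le200\kappa^3$, so their residues determine them. The proof of Theorem 1 applies, and the length is $O(\epsilon^{-2}P^2)$. □

### 4.2. Register-wise (REG) Operational Mode

#### 4.2.1. REG Processing at the Sensor Level

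Take $P=1$ and shared independent uniform $\theta_j,\tilde\theta_j\in[0,1)$. Give coordinate $j$ the label
$$(L_j,\tilde L_j)=\big(\lfloor\psi(u_j)+\theta_j\rfloor,\ \lfloor\tilde\psi(u_j)+\tilde\theta_j\rfloor\big)$$
and a shared random fingerprint from a set of size $\lceil C\kappa^4\rceil$. A coordinate with a nonzero label and $|u_j|\le100\kappa$ produces the *item* (fingerprint, label). There are $\kappa^{O(1)}$ possible items. Each has a shared random codeword, specified below, and a column is encoded by the $\oplus$-sum of the codewords of its items.

#### 4.2.2. REG Intra- & Intercluster Processing

The clusterhead recovers the symmetric difference of the two item sets and estimates $D^2$ by
$$\hat S=\sum_j(L_j-L_j')(\tilde L_j-\tilde L_j').$$
Coordinates with equal labels contribute nothing, and each term is unchanged when the motes are swapped. The symmetric difference therefore determines $\hat S$ when fingerprints do not collide. If recovery fails, the answer is "dissimilar".

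#### 4.2.3. REG Analysis

**Theorem 3.** *Fix a register-wise operator. For unit-norm windows and all $\xi,\omega$, the $(\phi,\epsilon)$-test can be performed with*

*(a) $O(\epsilon^{-2}\phi^{-2}\log\frac1{\epsilon\phi})$ bits if $\mathcal R$ has no nontrivial subgroup;*

*(b) $O(\epsilon^{-2}\phi^{-1}\log\frac1{\epsilon\phi})$ bits otherwise.*

PROOF. Given $\tau_j$, the difference $L_j-L_j'$ is an unbiased rounding of $\Delta_j$ to an adjacent integer. Its second moment is at most $\Delta_j^2+|\Delta_j|$, and it is nonzero with probability at most $|\Delta_j|$. The same holds, independently, for $\tilde L_j-\tilde L_j'$.

Since $|\Delta_j|\le C|u_j-v_j|$ and $|\tilde\Delta_j|\le C\min(1,|u_j-v_j|)$, Lemma 1 gives $E\hat S=D^2$ and
$$\mathrm{Var}\,\hat S\le C\sum_jE[(u_j-v_j)^2;\tilde\Delta_j\ne0]\le CD^2.$$
Thus (2) holds with probability $0.99$ for $K$ large. Given (3), the coordinates with nonzero labels have distinct fingerprints with probability $0.99$. It remains to choose the codewords.

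(a) For any $v\ne0$, (1) shows that $z=qv$ satisfies $z\oplus z=z\ne0$. So $\{0,z\}$ implements OR, and we use a Bloom filter [8]. Let $s=\lceil200\kappa^2\rceil$. Set each of the $m$ registers of a codeword to $z$ independently with probability $1/s$. The codeword of an absent item is covered by those of at most $s$ present items with probability at most $e^{-m/(4s)}$. Hence $m=O(s\log\kappa)$ registers recover both item sets with probability $0.99$.

(b) Here $\mathcal R$ contains a copy of $\mathbb Z_p$ for some prime $p$, and we work inside that copy. By Lemma 1(c) and Cauchy–Schwarz, the expected number of differing labels is at most $CD\kappa$. If $D\le r$, the symmetric difference thus has size at most $s=\lceil Cr\kappa\rceil$ with probability $0.99$.

Choose codewords uniformly in $\mathbb Z_p^m$. The difference of the bitmaps is then a random linear image of a vector supported on the symmetric difference. For $m=O(s\log\kappa)$, a union bound shows that with probability $0.99$ no other vector with at most $s$ nonzero entries has this image. The clusterhead therefore recovers the difference if its size is at most $s$, and detects failure otherwise.

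In both cases the total error probability is below $0.1$. Substituting $r=O(1/\epsilon)$ and $\kappa=r/\phi$ gives the lengths. □

**Bandwidth vs Accuracy Trade off.** Up to a logarithmic factor, XOR offers merging at the length of plain RHP, while OR costs a further factor $1/\phi$. ADD depends only logarithmically on $1/\phi$, because its registers widen as the threshold tightens.

## 5. Bandwidth Lower Bounds

In this section $k=\lceil K_0/\epsilon^2\rceil$ for a large constant $K_0$. We assume
$$\xi\ge2,\qquad\omega\ge k/\phi^2+1.\tag{4}$$

Information is measured in nats, so a bitmap has entropy at most $d$. We write $TV$ for total variation distance and $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. We use the following standard facts.

- $TV\le h$, $\ h^2\le KL$, and $2\,TV^2\le KL$.
- The information that a variable carries about a fair bit is at most the $TV$ distance between its two conditional laws.
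- Let $b$ be uniform in $\{0,1\}^k$, and let $b'$ flip each bit independently with probability $(1-\rho)/2$. Every Markov chain $M-b-b'$ satisfies $I(M;b')\le\rho^2I(M;b)$ [9].

### 5.1. A Hard Family of Windows

Take integers $\ell\ge4$ and $N$ with $k\ell^2\le N\le k/\phi^2$, and put $p=k\ell^2/N$. For $a\in\mathbb Z_{2\ell}^N$, the first $N$ columns of $U(a)$ are
$$\gamma\big(\cos(\pi a_t/\ell),\ \sin(\pi a_t/\ell)\big)^T.$$
One further fixed column makes the norm one, and all other entries are zero. The column norms do not depend on $a$, so sending them would not help.

*Noise of rate $\lambda$* is a vector of $N$ independent Poisson$(\lambda)$ variables. Let $Z$ be noise of rate $p$. Write $M(a)$ for $M(U(a))$, $f_t(a_t)$ for the encoding of its column $t$, and $\mathcal P_a$ for the law of $M(a+Z)$. In expectations, $a$ and $t\in\{1,\dots,N\}$ are uniform and independent.

The next lemma says that a bitmap must notice the reversal of one column despite the noise. Its information argument follows [10].

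**Lemma 2.** *Consider any $d$-bit encoding, mergeable or not, that supports the $(\phi,\epsilon)$-test. Then $d\ge c\epsilon^{-2}$. Moreover, for some $\gamma$ and some fixed seed,*
$$E\,TV(\mathcal P_a,\mathcal P_{a+\ell e_t})\ge c_0,\tag{5}$$
*where $c_0>0$ is an absolute constant.*

PROOF. Choose a random set $B$ of $k$ columns. Let $b,b'\in\{0,1\}^B$ have correlation $\rho\in\{0,200\epsilon\}$ as above, and extend them by zeros. Give the motes $a+\ell b+Z$ and $a+\ell b'+Z'$, where $Z'$ is an independent copy of $Z$.

Write their squared distance as $\gamma^2S$. Given $B$, $S$ is a sum of independent column terms. A term in $B$ lies in $[0,4]$ and has mean
$$2-2\rho\,e^{-2p(1-\cos(\pi/\ell))}\le2-\rho.$$
A term outside $B$ is at most $\pi^2(Z_t-Z_t')^2/\ell^2$. Its mean is at most $20p/\ell^2$ and its second moment at most $Cp/\ell^4$.

Thus $\mathrm{Var}\,S\le Ck$. For $\rho=0$ the mean of $S$ is some $\bar S\in[2k,22k]$, and for $\rho=200\epsilon$ it is at most $\bar S-200\epsilon k$. Set $S_0=\bar S-100\epsilon k\ge k$ and $\gamma=\phi/\sqrt{S_0}$. Then $N\gamma^2\le1$ and
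$$(1+\epsilon)^2S_0\le\bar S-34\epsilon k.$$
For $K_0$ large, Chebyshev's inequality shows that the correlated pair is within distance $\phi$ with probability $0.99$. With the same probability, the uncorrelated pair is at distance at least $(1+\epsilon)\phi$. The acceptance probabilities therefore differ by at least $0.78$.

Let $R=(\text{seed},a,B)$ and let $M,M'$ be the two bitmaps. Given $R$, their law for $\rho=0$ is the product of their marginals for $\rho=200\epsilon$. In the correlated experiment, Pinsker's inequality gives
$$1\le I(M;M'\mid R)\le I(M;b'\mid R)\le(200\epsilon)^2I(M;b\mid R).$$
This proves $d\ge c\epsilon^{-2}$. The bits of $b$ are independent and $a$ is uniform, so
$$I(M;b\mid R)\le\sum_{t\in B}I(M;b_t\mid R,b_{-t})\le k\,E\,TV(\mathcal P_a,\mathcal P_{a+\ell e_t}),$$
where the last expectation includes the seed. Some seed therefore satisfies (5). □

A reversal consists of $\ell$ unit steps. We next show that a unit step is hard to notice. Let $\mathcal Q^t_a$ be the law of $M(a+Z_{>t})$, in which only the columns after $t$ receive noise.

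**Lemma 3.** *Take $\ell=\lfloor1/\phi\rfloor$, $N=k\ell^2$ and the seed of Lemma 2. Then*
$$E\,h^2(\mathcal Q^t_a,\mathcal Q^t_{a+\ell e_t})\ge c_0^2,\qquad E\,h^2(\mathcal Q^t_a,\mathcal Q^t_{a+e_t})\le6d/N.$$

PROOF. We have $\mathcal P_a=E\,\mathcal Q^t_{a+Z_{\le t}}$. The first inequality follows from (5), convexity, and uniformity of $a$.

For the second, the chain rule gives $\sum_tI(M(a+Z);Z_t\mid a,Z_{<t})\le d$. Absorb $Z_{<t}$ into $a$, and let $\bar{\mathcal Q}=E_{Z_t}\mathcal Q^t_{a+Z_te_t}$. Here $p=1$, so $Z_t$ takes each of the values $0,1$ with probability $1/e$. The $t$-th term is thus at least
$$\tfrac1eE_a\big[h^2(\mathcal Q^t_a,\bar{\mathcal Q})+h^2(\mathcal Q^t_{a+e_t},\bar{\mathcal Q})\big]\ge\tfrac1{2e}E_a\,h^2(\mathcal Q^t_a,\mathcal Q^t_{a+e_t}).\qquad\square$$

### 5.2. Register-wise Operators and Update Rules

**Theorem 4.** *Under (4), a $(\phi,\epsilon)$-test with a fixed register-wise operator needs $\Omega(\epsilon^{-2}\phi^{-1})$ bits. If $\mathcal R$ has no nontrivial subgroup, it needs $\Omega(\epsilon^{-2}\phi^{-2})$ bits.*

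PROOF. Call a column *rare* if, in some register, fewer than $q$ other columns share its value. Every input has at most $q^2d$ rare columns. Suppose that a column with encoding $g$ is not rare, and let $s$ be the sum of all other columns. By (1), $s\oplus q!\,g=s$. If there is no nontrivial subgroup, then also $s\oplus g=s$.

In the latter case take $\ell=4$ and $N=\lfloor k/\phi^2\rfloor$. Reversing a column changes the bitmap only if that column is rare before or after the reversal. So (5) gives $c_0\le2q^2d/N$, which is the second claim.

For the first claim use the parameters of Lemma 3, and fix $a,t$. Let $\nu$ be the law of the sum $s$ of all columns other than $t$, on input $a+Z_{>t}$. For $0\le j\le\ell$ put
$$g_j=f_t(a_t+j),\qquad\mathcal Q_j=\mathcal Q^t_{a+je_t},\qquad\beta_j=\nu\{s:s\oplus q!\,g_j\ne s\}.$$
Then $\mathcal Q_j$ is the law of $s\oplus g_j$, and $E\beta_j\le q^2d/N$.

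Let $\Gamma=\{s:s\oplus q!\,g_j=s\text{ for all }j\}$. This set is closed under adding any bitmap. The maps $s\mapsto s\oplus g_j$ are commuting permutations of $\Gamma$ whose orders divide $q!$. They induce commuting unitary operators $T_j$ on $\ell^2(\Gamma)$.

Distinct $q!$-th roots of unity are at least a constant apart. Any sequence of them therefore satisfies $|\zeta_\ell-\zeta_0|^2\le C\sum_j|\zeta_{j+1}-\zeta_j|^2$. Diagonalizing the $T_j$ simultaneously gives, for $\chi=\sqrt\nu\,\mathbf 1_\Gamma$,
$$\|T_\ell\chi-T_0\chi\|^2\le C\sum_{j<\ell}\|T_{j+1}\chi-T_j\chi\|^2.\tag{6}$$

Pointwise, $(T_j\chi)^2\le\mathcal Q_j$. The missing mass comes from $s\notin\Gamma$ and totals at most $\sum_i\beta_i$. Inside $\Gamma$ the missing mass is at most $\beta_j$, because $s\oplus g_j\in\Gamma$ and $s\oplus q!\,g_j=s$ together imply $s\in\Gamma$. Hence
$$\|T_j\chi-\sqrt{\mathcal Q_j}\|^2\le\sum_i\beta_i,\qquad\|T_j\chi-\sqrt{\mathcal Q_j}\,\mathbf 1_\Gamma\|^2\le\beta_j.$$
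Use the first bound on the left of (6) and the second on the right. This yields
$$h^2(\mathcal Q_0,\mathcal Q_\ell)\le C\sum_{j<\ell}h^2(\mathcal Q_j,\mathcal Q_{j+1})+C\sum_{j\le\ell}\beta_j.$$
Taking expectations and applying Lemma 3 gives $c_0^2\le C\ell d/N=Cd/(k\ell)$. □

**Theorem 5.** *Under (4), a $(\phi,\epsilon)$-test with any update rule needs $\Omega(\epsilon^{-2}+\log(1/\phi))$ bits.*

PROOF. Use the parameters of Lemma 3. For fixed $a,t$, the law $\mathcal Q_j=\mathcal Q^t_{a+je_t}$ depends on $j$ only through the state after column $t$. The sequence $\mathcal Q_0,\dots,\mathcal Q_\ell$ thus has at most $2^d$ distinct terms. Erasing its loops and applying Cauchy–Schwarz gives
$$h^2(\mathcal Q_0,\mathcal Q_\ell)\le2^d\sum_{j<\ell}h^2(\mathcal Q_j,\mathcal Q_{j+1}).$$
Lemma 3 yields $d2^d\ge ck\ell$. Combine this with $d\ge c\epsilon^{-2}$. □

### 5.3. Arbitrary Commutative, Associative Operators

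For operators, the two terms of Theorem 5 essentially multiply. We split the noise into equal layers and show that, for some number of layers, a single layer already hides a unit step well. The remaining layers then hide it further. This requires updating a bitmap without knowing its columns. Groups allow that by subtraction, and Step 1 below shows that every operator allows it approximately.

**Theorem 6.** *Under (4), a $(\phi,\epsilon)$-test with any $d$-bit operator has $d=\Omega(\epsilon^{-2}\log(2+\epsilon^2/\phi))$. If also $\phi\le\epsilon^3$, the optimum for unit-norm windows is $\Theta(\epsilon^{-2}\log(1/\phi))$.*

PROOF. Put $\ell=\lfloor(k\phi)^{-2/9}\rfloor$. If $\ell<12/c_0$, then $\epsilon^2/\phi$ is bounded and $d\ge c\epsilon^{-2}$ suffices. Otherwise apply Lemma 2 with $N=k^3\ell^9\le k/\phi^2$, and write $n=pN=k\ell^2$. We prove that $J:=d/\log_2\ell\ge ck$. We may assume $d\le k\ell$.

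For a set $W$ of columns, let $M_W$ be the sum of the encodings outside $W$. Let $Z^1,\dots,Z^L$ be independent copies of $Z$, where $L=k\ell^3$. Let $W_j$ be the union of the supports of the first $j$ copies. Choose $i$ uniformly in $\{0,\dots,L-1\}$ and put $W=W_i$.

*Step 1: approximate cancellation.* Fix an integer $1\le m\le\ell$. Let $Y$ be independent noise of rate $p/m$. Thin $Z^{i+1}$ to obtain noise $Y^*$ of rate $p-p/m$, which is independent of $W$. With a fair bit $\sigma$, set
$$X=a+\sigma e_t+Y,\qquad\Xi=(i,Z^1,\dots,Z^L,Y^*).$$
We claim that some function $\mathrm{Dec}$ satisfies
$$\Pr\big[M(X+Y^*)\ne\mathrm{Dec}(M_W(X),a,\Xi)\big]\le\eta:=3/\ell^2.\tag{7}$$

Let $X^\circ$ equal $a$ on $W_L$ and $X$ elsewhere. A given column belongs to $W_L$ with probability at most $Lp$, so
$$\Pr[X^\circ\ne X]\le(n+1)Lp\le2/\ell^2.$$
Given $a,Z^1,\dots,Z^L$, the bitmap $M_{W_{j+1}}(X^\circ)$ determines $M_{W_j}(X^\circ)$, since the columns to be added are known. The following entropies therefore telescope:
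$$\sum_{j<L}H\big(M_{W_{j+1}}(X^\circ)\mid M_{W_j}(X^\circ),a,Z^1,\dots,Z^L\big)\le d.$$
The best guess of a variable errs with probability at most its conditional entropy. Thus $M_{W_{i+1}}(X^\circ)$ can be guessed from $M_W(X^\circ),a,\Xi$ with error probability at most $d/L\le1/\ell^2$. When $X^\circ=X$,
$$M(X+Y^*)=M_{W_{i+1}}(X)\oplus\bigoplus_{s\in W_{i+1}}f_s(a_s+Y^*_s).$$
This proves (7).

*Step 2: choosing the number of layers.* Let $\pi^\lambda_a$ be the law of $M_W$ on input $a$ plus noise of rate $\lambda>0$, with $a$ and $W$ fixed. Its support does not depend on $a$ or $\lambda$. Averaging over $a,t,W$, define
$$G(\lambda)=E\,KL(\pi^\lambda_{a+e_t}\,\|\,\pi^\lambda_a).$$
Increasing $\lambda$ mixes both arguments over a common random shift of $a$. So $G$ is nonincreasing, by joint convexity of $KL$.

We have $\partial_\lambda\pi^\lambda_a=\sum_t(\pi^\lambda_{a+e_t}-\pi^\lambda_a)$. Since $a$ is uniform,
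$$\frac{d}{d\lambda}E\,H(\pi^\lambda_a)=-\sum_tE\sum_s(\pi^\lambda_{a+e_t}-\pi^\lambda_a)(s)\ln\pi^\lambda_a(s)=N\,G(\lambda).$$
The entropy stays in $[0,d]$. Integrate over the intervals $[p/(2m),p/m]$ for the powers of two $m\le\ell$. These have disjoint interiors, and there are at least $\log_2\ell$ of them. For one such $m$,
$$G:=G(p/m)\le2Jm/n.\tag{8}$$
Fix this $m$. The law of $W$ does not depend on $m$, so (7) holds as well.

*Step 3: combining the layers.* For each $a,t$, choose a $\{0,1\}$-valued function $F$ whose mean under $\mathcal P_{a+e_t}$ exceeds its mean under $\mathcal P_a$ by their $TV$ distance. With $a,t$ fixed, define
$$g(x)=E_{Y^*}F(M(x+Y^*)),\qquad\bar g=E_Y\,g(a+Y),\qquad\tilde g(s)=E\big[F(\mathrm{Dec}(s,a,\Xi))\mid W\big].$$

The noise $Z$ is a sum of $m$ independent layers distributed as $Y$. The centered conditional expectations of $F(M(a+Z))$ given single layers are projections onto mutually orthogonal subspaces, and they have equal norms. Bessel's inequality gives $\mathrm{Var}_Y\,g(a+Y)\le1/m$.

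The variable $\Xi$ is independent of $(a,t,\sigma,Y)$, and $Y^*$ is independent of $W$. So (7) implies
$$E\,|g(X)-\tilde g(M_W(X))|\le\eta.$$
Write $\pi_0=\pi_a^{p/m}$ and $\pi_1=\pi_{a+e_t}^{p/m}$. The errors for $\sigma=0$ and $\sigma=1$ sum to at most $2\eta$. Therefore
$$E\,TV(\mathcal P_a,\mathcal P_{a+e_t})\le2\eta+E\sum_s(\pi_1-\pi_0)(s)\,(\tilde g(s)-\bar g),$$
$$E\sum_s\pi_0(s)(\tilde g(s)-\bar g)^2\le\frac2m+4\eta\le\frac{14}m.$$
Now expand
$$\pi_1-\pi_0=(\sqrt{\pi_1}-\sqrt{\pi_0})^2+2(\sqrt{\pi_1}-\sqrt{\pi_0})\sqrt{\pi_0}.$$
Using $|\tilde g-\bar g|\le1$, $h^2\le KL$, Cauchy–Schwarz and (8), we obtain
$$E\,TV(\mathcal P_a,\mathcal P_{a+e_t})\le2\eta+G+2\sqrt{14G/m}\le\frac6{\ell^2}+\frac{2J}{k\ell}+\frac{11}{\ell}\sqrt{\frac Jk}.$$
Summing over the $\ell$ steps of a reversal and applying (5) gives
$$c_0\le6/\ell+2J/k+11\sqrt{J/k}.$$
Since $6/\ell\le c_0/2$, we have $J\ge ck$, which proves the lower bound.

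If $\phi\le\epsilon^3$, then $\log(2+\epsilon^2/\phi)$ and $\log\frac1{\epsilon\phi}$ are both $\Theta(\log(1/\phi))$. Theorem 1 supplies the matching upper bound. □

## 6. Related Work

Mergeability as a design requirement is studied by Agarwal et al. [11]. Pettie and Wang [12] work in a streaming model over commutative monoids, where the monoid describes the input updates. Here it describes the bitmaps.

Our constructions combine established ingredients: random sign counters [3], random rescaling of coordinates [6], coordinated sampling by squared magnitude [7], dithered rounding, Bloom filters [8] and sparse recovery. The closest sampling result is that of Daliri et al. [7]. They estimate inner products of unit vectors to additive error $\eta$ from $O(\eta^{-2})$ samples. Used as a black box for our test, this takes $O(\epsilon^{-2}\phi^{-4})$ samples. What Section 3 adds is the pair of Lipschitz features in Lemma 1, whose differences give an unbiased estimate.

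Lower bounds of order $\epsilon^{-2}$ times a logarithm are known for second moment estimation in streams [13, 14]. They rely on an unknown scale or on repeated updates to a coordinate. In our problem the threshold is known and each column is encoded once, as a whole. By Theorem 1, no lower bound can grow with the stream length at fixed $\epsilon$ and $\phi$. The results of [15, 16] on modular and integer sketches concern maps that are linear in the input, whereas our column encoders are arbitrary.

The entropy derivative in Theorem 6 is a Poisson form of de Bruijn's identity (compare [17]). Its variance step is the one behind maximal correlation bounds for partial sums [18] and the monotonicity of Fisher information [19]. Step 1 makes that idea available for operators without inverses.

## 7. Applicability to Broader IoT Settings

Indexing the encoders by time stamp lets aggregation points merge the batches of a moving mote in any order. With ADD or XOR, the bitmap of an expired batch can also be subtracted. Sliding windows usually have varying norms, and Theorem 2 is the applicable result for them.

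For $n$ motes, a majority vote over $O(\log(n/\delta))$ independent copies makes all pair tests for one window correct with probability $1-\delta$. Every mote with fewer than $minSup$ others within $(1+\epsilon)\phi$ is then reported. No mote with at least $minSup$ others within $\phi$ is reported. The lower bounds already apply to two motes with $minSup=1$.

Our results are asymptotic and concern bitmap length only. We have not optimized constants, seed length or decoding time, and we report no experiments. For small batches, raw measurements may be cheaper.

## 8. Conclusions

Every register-wise operator can merge similarity bitmaps for unit-norm windows, once the encoding is redesigned. Its cost, up to a logarithmic factor, is decided by whether it contains a nontrivial subgroup. We leave open that logarithmic factor, the optimal operator for $\phi>\epsilon^3$, and whether Theorem 6 extends to order-dependent update rules.

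**Rules of Thumb:** For long unit-norm windows and strict thresholds, XOR is asymptotically preferable to OR or AND, and wide modular counters are preferable to both. When $\phi\le\epsilon^3$, no commutative, associative operator improves on such counters by more than a constant factor.
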